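# Signal-to-noise ratios are as hard to estimate as signals when the design covariance is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proportion of explained variation $\eta$ in Gaussian linear regression, when the covariance of the design is unknown and the regression vector is known to lie in a set $K$. On the basis of the sparse and unstructured cases, Verzelen and Gassiat suggested that $\eta$ is then nearly as hard to estimate as the regression vector itself. We prove that this holds for every bounded set $K$, with no convexity, symmetry or regularity assumption. If $K$ contains $\exp(n^{1+\varsigma})$ well separated points for some $\varsigma>0$, then $n$ observations cannot distinguish $\eta\approx0.01$ from $\eta\approx0.99$, even for covariances with bounded condition number. As a consequence, the two estimation problems have the same sample complexity up to subpolynomial factors, and this complexity is the metric entropy of $K$. The proof replaces the rotation invariance used in earlier lower bounds by the permutation invariance of a hierarchical Gibbs measure on copies of $K$.

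## 1 Introduction

### 1.1 Motivations

One often wants to know how much of a response is explained by a set of covariates before there are enough data to say how it is explained. Geneticists estimate the heritability of a trait without identifying the effects of the markers. In machine learning, one would like to evaluate the best predictor in a class before collecting the sample needed to learn it. Both practices rest on the hope that one number is much cheaper to estimate than a high-dimensional vector.

Consider the model
$$y_i=\mathbf x_i\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the rows $\mathbf x_i\sim\mathcal N(0,\boldsymbol\Sigma)$ of $\mathbf X\in\mathbb R^{n\times p}$ and the errors $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are all independent. We observe $\mathbf X$ and $Y=(y_1,\dots,y_n)^T$. The target is the proportion of explained variation
$$\eta=\frac{\beta^T\boldsymbol\Sigma\beta}{\beta^T\boldsymbol\Sigma\beta+\sigma^2},$$
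or equivalently the signal-to-noise ratio $\eta/(1-\eta)$.

For known $\boldsymbol\Sigma$ the hope is justified: $n\gg\sqrt p$ observations suffice for $\eta$, whereas an unstructured $\beta$ requires $n\gg p$ [6, 16]. For unknown $\boldsymbol\Sigma$, Verzelen and Gassiat [16, Theorem 4.5] proved that consistent estimation of $\eta$ is impossible if $\beta$ has more than $n^{1+\varsigma}$ free coordinates. They read this as a sign that the strength of a signal is nearly as hard to estimate as the signal.

Free coordinates are a special situation. The statistician may know that the effects are nonnegative, that they take finitely many values, or that $\beta$ lies on a given manifold or in a given list. Such knowledge could reveal $\eta$ without revealing $\beta$. For instance, if the effects are discrete, then the empirical distribution of the coordinates of $\mathbf X^TY$ carries information that has no counterpart in a rotation invariant model.

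This leads to the question studied here. Is there any structural assumption on $\beta$ under which $\eta$ can be estimated from polynomially fewer observations than $\beta$, when $\boldsymbol\Sigma$ is unknown?

### 1.2 Main results

We prove that there is none. Our main result, Theorem 2.1, applies to an arbitrary family $K$ of $\exp(n^{1+\varsigma})$ well separated points of the unit ball, in any dimension. For any two prescribed values of $\eta$, it provides two priors under which $\beta$ belongs to $K$, $\boldsymbol\Sigma$ is well conditioned, and the data have asymptotically the same distribution.

We deduce a comparison between the minimax risks $R_\eta[n]$ and $R_\beta[n]$ for estimating $\eta$ and $\beta$ over an arbitrary bounded set. Up to constants that depend neither on the set nor on the dimension,
$$R_\eta[2n]\lesssim R_\beta[n]+n^{-1/2},\qquad R_\beta\big[\lceil n^{1+\varsigma}\rceil\big]\lesssim R_\eta[n]+n^{-\varsigma/2}.$$
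The first inequality is the usual plug-in bound. The second one, Corollary 3.3, is its converse: if $\eta$ can be estimated from $n$ observations, then $\beta$ can be estimated from $n^{1+\varsigma}$ observations. The two sample complexities thus have the same exponent, which is that of the metric entropy (Corollary 3.4 and Table 1). The slack $n^{\varsigma}$ cannot be removed.

**Table 1.** Number of observations needed for consistent estimation of $\eta$, up to factors $p^{o(1)}$. Here $H$ is the metric entropy of the set at small constant scales.

| Constraint on $\beta$ (in the unit ball) | Known $\boldsymbol\Sigma$ | Unknown $\boldsymbol\Sigma$ | Lower bound for unknown $\boldsymbol\Sigma$ |
|---|---|---|---|
| none | $\sqrt p$ | $p$ | [16, 9] |
| $k$-sparse, $k\ge\sqrt p$ | $\sqrt p$ | $k$ | [16] |
| $\beta_j=\pm p^{-1/2}$ | $\le\sqrt p$ | $p$ | this paper |
| $\beta_j\ge0$ | $\le\sqrt p$ | $p$ | this paper |
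| multiple of an orthogonal $\sqrt p\times\sqrt p$ matrix | $\le\sqrt p$ | $p$ | this paper |
| arbitrary set | $\le\sqrt p\wedge H$ | $H$ | this paper |

### 1.3 Related work

The closest results are those of Verzelen and Gassiat [16] and of Kong and Valiant [9]. The latter authors showed that, for unstructured $\beta$ and well conditioned $\boldsymbol\Sigma$, accuracy $\varepsilon$ requires $p^{1-\Theta(1/\log(1/\varepsilon))}$ observations and that this many suffice. Lu [11] recently found the exact rate for a linear functional of an unstructured $\beta$ when $p/n$ stays bounded and above one. Sparse vectors are treated in [14, 4, 5].

The lower bounds of [16, 9] match the moments $\beta^T\boldsymbol\Sigma^q\beta$, $q\ge2$, under two rotation invariant priors. They extend to sets that contain most of a high-dimensional Euclidean ball, but not to sets such as the discrete cube. We keep from [16] the idea of low rank perturbations of $\boldsymbol\Sigma$ whose difference only appears at a high order.

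That metric entropy governs the estimation of $\beta$ is classical [1, 17]. For functionals, no such principle holds in general, as the case of known $\boldsymbol\Sigma$ shows. In learning theory, learning reduces to refutation [15, 10], but these reductions lose polynomial factors in the sample size, which are precisely what is at stake here. In the distribution-free model, some classes can be tested with polynomially fewer samples than they can be learned [2].

Our proof borrows from the theory of spin glasses. Obtaining concentration of overlaps from convexity, by averaging over a parameter, is a standard device there [8]. Decorrelating a measure by auxiliary observations appears in [12, 7]. A finite number of conditioning steps followed by a second moment computation is the scheme of Bolthausen [3]. Our banded matrices recall the classical lower bounds for first-order methods [13]. To our knowledge, the hierarchical prior and its use for minimax lower bounds are new.

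### 1.4 Notations and Organization

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. As in [16], $\Xi[M]$ is the set of symmetric matrices with spectrum in $[1/M,M]$, and $\mathbb P_{\beta,\sigma,\boldsymbol\Sigma}$ is the law of $(Y,\mathbf X)$ in (1).

A set is $\delta$-separated if its distinct points are at distance at least $\delta$. For $m\ge1$, the entropy number $e_m(K)$ is the infimum of the $\varepsilon>0$ such that $K$ is covered by at most $2^m$ closed balls of radius $\varepsilon$ centered in $K$. The positive constants $c,C$ may change from line to line. They never depend on $n$, $p$ or $K$.

Section 2 states the impossibility results and Section 3 compares the two minimax risks. Extensions and open questions are in Section 4. Sections 5 and 6 contain the proofs.

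## 2 Impossibility results for arbitrary parameter sets

For a prior $\mu_j$ on $(\beta,\sigma,\boldsymbol\Sigma)$, let $\mathbf P_j=\int\mathbb P_{\beta,\sigma,\boldsymbol\Sigma}\,d\mu_j$.

**Theorem 2.1.** *Fix $\varsigma,\delta,\eta_0,\eta_1\in(0,1)$. There exist $M$, $C$ and $n_0$, depending only on these four numbers, with the following property. Let $n\ge n_0$ and $p\geq1$, and let $K$ be a $\delta$-separated subset of the unit ball of $\mathbb R^p$ such that*
$$\log|K|\ge n^{1+\varsigma}.\tag{2}$$
*Then there are two priors $\mu_0,\mu_1$ such that, $\mu_j$-almost surely,*
$$\beta\in K,\qquad\boldsymbol\Sigma\in\Xi[M],\qquad\operatorname{Var}(y_1)=1,\qquad|\eta-\eta_j|\le n^{-1/2},$$
*and*
$$\|\mathbf P_0-\mathbf P_1\|_{TV}\le Cn^{-\varsigma/16}.$$

**Remark 2.1.** Take $\eta_0$ close to $0$ and $\eta_1$ close to $1$. Under (2), every estimator then has a worst case mean absolute error close to $1/2$. This is the error of the constant estimator $\widehat\eta=1/2$.

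**Remark 2.2.** When $p=n^{1+o(1)}$, Theorem 1 of [9] yields a consistent estimator of $\eta$ over the whole ball, for every fixed $M$. Hence $\varsigma$ cannot be replaced in (2) by a sequence tending to zero, and $M$ has to depend on $\varsigma$.

If convex combinations are allowed, an arbitrarily small uncertainty on $\boldsymbol\Sigma$ already rules out consistency.

**Proposition 2.2.** *Fix $\varsigma,\delta\in(0,1)$ and any $M>1$. There exist $c$, $C$ and $n_0$, depending only on these three numbers, with the following property. For $n\ge n_0$ and $K$ as in Theorem 2.1, the conclusion of that theorem holds for some $\eta_0,\eta_1$ with $|\eta_0-\eta_1|\ge c$, provided that $\beta\in K$ is replaced by $\beta\in\operatorname{conv}(K\cup\{0\})$.*

Here is the idea of the proof. We draw a bounded number of vectors $v_1,\dots,v_L$ from $K$ and place them at the leaves of a binary tree. The regression vector is $v_1$ under $\mu_0$ and $v_L$ under $\mu_1$. The covariance $\boldsymbol\Sigma$ is built from the $v_a$ so that, up to negligible errors:

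- the vector $\operatorname{Cov}(\mathbf x_1,y_1)$ involves only the sums of the $v_a$ over the two halves of the tree;
- multiplication by $\boldsymbol\Sigma$ turns sums over subtrees at depth $k$ into combinations of sums at depth $k+1$;
- the two versions of $\boldsymbol\Sigma$ differ only along the differences between sibling leaves.

Information therefore has to travel from the root to the leaves, and we show that it loses a power of $n$ at each level.

The argument requires that a noisy observation of $v_a+v_b$ says almost nothing about $v_a-v_b$. For independent draws from an arbitrary set, symmetry does not guarantee this, since the observation could locate $v_a-v_b$ up to its sign. We therefore draw the $v_a$ from a Gibbs measure with attractive interactions. These are tuned so that the $v_a$ become exactly independent once the noisy sums are revealed. Convexity of the log-partition function then gives the concentration properties that we need, whatever the set $K$.

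## 3 Minimax estimation of $\eta$ and of $\beta$

In this section, $K$ is any subset of the unit ball of $\mathbb R^p$, normalized so that it contains a unit vector. Define
$$R_\eta[n,K,M]=\inf_{\widehat\eta}\sup\mathbb E_{\beta,\sigma,\boldsymbol\Sigma}|\widehat\eta-\eta|,\qquad R_\beta[n,K,M]=\inf_{\widehat\beta}\sup\mathbb E_{\beta,\sigma,\boldsymbol\Sigma}\|\widehat\beta-\beta\|^2,$$
where both suprema run over $\beta\in K$, $\sigma\in[1,3]$ and $\boldsymbol\Sigma\in\Xi[M]$.

### 3.1 Upper bounds

The following bounds are standard. We prove them for completeness.

**Proposition 3.1.** *There is a constant $C$, depending only on $M$, such that*
$$R_\beta[n,K,M]\le C\inf_{m\ge1}\Big[e_m(K)^2+\frac mn\Big],\qquad R_\eta[2n,K,M]\le C\big[R_\beta[n,K,M]+n^{-1/2}\big].$$

### 3.2 Minimax lower bound

**Theorem 3.2.** *For every $\varsigma\in(0,1)$, there exist $M(\varsigma)$, $c$ and $n_0$ such that, for all $n\ge n_0$, all $p$, all $K$ and all $M\ge M(\varsigma)$,*
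$$R_\eta[n,K,M]\ge c\big[e_{n^{1+\varsigma}}(K)^2+n^{-1/2}\big].$$
*For convex sets $K$, the bound holds for every $M>1$, with $c$ and $n_0$ depending on $\varsigma$ and $M$.*

Apply this theorem with $\varsigma/2$, and apply Proposition 3.1 with $m=n^{1+\varsigma/2}$ and sample size $\lceil n^{1+\varsigma}\rceil$. This gives the converse of the plug-in bound.

**Corollary 3.3.** *Let $\varsigma\in(0,1)$ and $M\ge M(\varsigma/2)$. There is a constant $C$, depending only on $\varsigma$ and $M$, such that for all $n$, $p$ and $K$,*
$$R_\beta\big[\lceil n^{1+\varsigma}\rceil,K,M\big]\le C\big[R_\eta[n,K,M]+n^{-\varsigma/2}\big].$$
*For convex sets $K$, this holds for every $M>1$.*

Now consider any sequence of sets $K_p\subset\mathbb R^p$. Let $\chi_\eta$ be the infimum of the $a>0$ such that $R_\eta[\lceil p^a\rceil,K_p,M]\to0$ for every $M>1$. Define $\chi_\beta$ in the same way. Let $H(K,\delta)$ be the logarithm of the number of balls of radius $\delta$, centered in $K$, that are needed to cover $K$.

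**Corollary 3.4.** *For every sequence $(K_p)$,*
$$\chi_\eta=\chi_\beta=\sup_{\delta>0}\ \limsup_{p\to\infty}\frac{\log[1+H(K_p,\delta)]}{\log p}.$$

**Remark 3.1.** The power $2$ in Theorem 3.2 is optimal. Take $K=\{\beta:\sum_jj^{2s}\beta_j^2\le1\}$ with $0<s<1/4$ and $p\ge n^2$. This set contains a ball of radius $m^{-s}$ in dimension $m$, so that $e_m(K)\ge m^{-s}/2$ for integers $m\le p$.

On the other hand, regress $Y$ on the first $\lfloor n/2\rfloor$ covariates. The residual variance of this regression exceeds $\sigma^2$ by at most $M(n/2)^{-2s}$, and it can be estimated at the rate $n^{-1/2}$. Hence $R_\eta[n,K,M]=n^{-2s+o(1)}$ for every $M>1$.

## 4 Discussion and extensions

### 4.1 Side information on the covariance

The matrices $\boldsymbol\Sigma$ used in Theorem 2.1 are perturbations of a known multiple of the identity, and the rank of the perturbation depends only on $\varsigma$. The lower bound thus persists if the covariates are known to follow a factor model with that many factors.

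Erasing responses cannot increase a total variation distance. Theorem 2.1 therefore also holds when $n$ is the total size of a labeled sample and of an unlabeled reference panel. Under any structural assumption on the effects, this total must be nearly as large as a labeled sample from which $\beta$ could be estimated.

### 4.2 Binary responses

Suppose that only the signs of the $y_i$ are recorded, as in the probit and liability threshold models. Theorem 2.1 still applies. The Bayes classifier is $\operatorname{sign}(\mathbf x\beta)$, and its error is $\arccos(\sqrt\eta)/\pi$. Under (2), no test can tell whether the best halfspace with normal vector in $K$ has an error below $1\%$ or above $49\%$.

### 4.3 Remaining questions

Our results identify the sample size at which consistent estimation becomes possible. They do not give the exact rate beyond that point for every $K$, because the term $m/n$ of Proposition 3.1 has no counterpart in Theorem 3.2. In particular, they do not address the rates conjectured in [16] for sparsities between $\sqrt p$ and $n$. We also do not know whether Theorem 3.2 holds for all $M>1$ without convexity.

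## 5 Proof of the upper bounds

We prove Proposition 3.1. Constants depend only on $M$.

Let $\varepsilon>e_m(K)$, and let $\widehat\beta$ be the least squares estimator over an $\varepsilon$-net of $K$ with at most $2^m$ points. Let $b$ be a point of the net with $\|b-\beta\|\le\varepsilon$. For a point $f$ of the net with $d:=\|f-\beta\|\ge2M\varepsilon$, consider the i.i.d. variables
$$(y_i-\mathbf x_if)^2-(y_i-\mathbf x_ib)^2=\mathbf x_i(b-f)\cdot\big(2y_i-\mathbf x_i(f+b)\big).$$
Their mean is at least $d^2/M-M\varepsilon^2\ge d^2/(2M)$. As products of two Gaussian variables, they have sub-exponential norm at most $Cd$. Since $d\le2$, Bernstein's inequality shows that their sum is nonpositive with probability at most $e^{-cnd^2}$. A union bound gives
$$\mathbb P\big[\|\widehat\beta-\beta\|^2\ge4M^2\varepsilon^2+x\big]\le2^me^{-cnx},$$
and the first claim follows by integration.

For the second claim, compute any estimator $\widehat\beta$ from the first $n$ observations and project it onto the unit ball. Let $\widehat\sigma^2$ be the mean of its squared residuals on the other $n$ observations. Then
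$$\mathbb E|\widehat\sigma^2-\sigma^2|\le M\,\mathbb E\|\widehat\beta-\beta\|^2+Cn^{-1/2}.$$
Since $1\le\operatorname{Var}(y_1)\le M+9$, the estimator $\widehat\eta=1-\widehat\sigma^2/\max(1,\|Y\|^2/(2n))$ satisfies the same bound with another constant $C$. ∎

## 6 Proofs of the minimax lower bounds

### 6.1 Proof of Theorem 2.1

#### 6.1.1 General arguments

Set
$$T=n^{1+\varsigma/2},\qquad\gamma=n^{-\varsigma/8},\qquad r=\lceil8/\varsigma\rceil+4,\qquad L=2^{r+1}.$$
Constants may depend on the fixed parameters of the statement being proved, and hence on $r$ and $L$. We take $n$ large enough throughout, so that
$$n/T=\gamma^4,\qquad n\gamma^{r-2}\le\gamma^2,\qquad\gamma\le1/4,\qquad\gamma\log T\le1.\tag{3}$$

For $0\le k\le r+1$, let $\mathcal P_k$ be the partition of $\{1,\dots,L\}$ into $2^k$ consecutive blocks of size $\ell_k=2^{r+1-k}$. Let $E_k\subset\mathbb R^L$ be the space of vectors that are constant on each block of $\mathcal P_k$, and let $\Pi_k$ be the orthogonal projector onto $E_k$. Thus $E_0\subset\dots\subset E_{r+1}=\mathbb R^L$. The canonical basis of $\mathbb R^L$ is denoted by $\mathbf 1_1,\dots,\mathbf 1_L$.

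The first lemma is the only place where the size of $K$ is used.

**Lemma 6.1.** *There exist a random $p\times L$ matrix $\mathbf V$ with columns in $K$, and numbers $t_k\in[cT\gamma^k,CT\gamma^k]$, $0\le k\le r$, with the following properties. Let $\mathbf W_0,\dots,\mathbf W_r$ be independent standard Gaussian $p\times L$ matrices, independent of $\mathbf V$. Set*
$$\mathbf Z_k=(\mathbf V+t_k^{-1/2}\mathbf W_k)\Pi_k,\qquad\mathcal F_k=\sigma(\mathbf Z_0,\dots,\mathbf Z_k),\qquad\mathbf V_k=\mathbb E[\mathbf V|\mathcal F_k].$$

*(i) For $1\le k\le r$, we have $\mathbf V_k=\mathbf V_k\Pi_k$ and $\mathbb E\|\mathbf V_k-\mathbf V_{k-1}\|_F^2\le C\gamma^k\log T$.*

*(ii) Let $\mathbf V'$ be a conditionally independent copy of $\mathbf V$ given $\mathcal F_r$. Every entry $O$ of $(\mathbf V-\mathbf V_r)^T(\mathbf V'-\mathbf V_r)$ satisfies $\mathbb Ee^{\lambda O}\le\exp(C\lambda^2T^{-1}\log T)$ for all $\lambda\in\mathbb R$.*

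*(iii) Let $\boldsymbol\Gamma=\mathbf V^T\mathbf V$. Its mean $\overline{\boldsymbol\Gamma}$ is a linear combination of $\Pi_0,\dots,\Pi_{r+1}$ with spectrum in $[\delta^2/4,L]$, and $\mathbb E\|\boldsymbol\Gamma-\overline{\boldsymbol\Gamma}\|_F^2\le CT^{-1}\log T$.*

Call a pair $(\mathbf B_0,\mathbf B_1)$ of positive semidefinite $L\times L$ matrices *admissible* if
$$\mathbf B_jE_k\subset E_{k+1}\quad(j=0,1,\ 1\le k\le r)\qquad\text{and}\qquad\mathbf B_0\Pi_r=\mathbf B_1\Pi_r.\tag{4}$$
Given such a pair and $w\in E_1$, let $\mathbf Q_j$ be the law of $(Y,\mathbf X)$ in the factor model
$$Y\sim\mathcal N(0,\mathbf I_n),\qquad\mathbf U=Yw^T+\mathbf U^\circ,\qquad\mathbf X=\mathbf U\mathbf V^T+\mathbf G.\tag{5}$$
Here the $n$ rows of $\mathbf U^\circ$ are i.i.d. $\mathcal N(0,\mathbf B_j)$, the matrix $\mathbf G$ is standard Gaussian, and $Y,\mathbf U^\circ,\mathbf V,\mathbf G$ are independent.

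**Lemma 6.2.** *If $\|w\|$, $\|\mathbf B_0\|_{op}$ and $\|\mathbf B_1\|_{op}$ are bounded by constants, then $\|\mathbf Q_0-\mathbf Q_1\|_{TV}\le C\sqrt\gamma$.*

The last ingredient is deterministic. Let $h\in E_1$ be equal to $\eta_0$ on the first block of $\mathcal P_1$ and to $\eta_1$ on the second.

**Lemma 6.3.** *There is an admissible pair $(\mathbf A_0,\mathbf A_1)$ of positive definite matrices, depending only on $r,\eta_0,\eta_1$, such that $\mathbf A_0\mathbf 1_1=\mathbf A_1\mathbf 1_L=h$.*

**From the factor model to the regression model.** Let $(w,\mathbf B_0,\mathbf B_1)$ be as in Lemma 6.2, and let $\kappa\in(0,1]$ be a constant. Define
$$\mathbf S_j=\mathbf B_j+ww^T,\qquad\alpha_j=\kappa^{-1}(\mathbf I_L+\mathbf S_j\overline{\boldsymbol\Gamma})^{-1}w,\qquad\bar\eta_j=\kappa w^T\overline{\boldsymbol\Gamma}\alpha_j=w^T(\overline{\boldsymbol\Gamma}^{-1}+\mathbf S_j)^{-1}w.\tag{6}$$
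We have $\|\alpha_j\|\le C$ by Lemma 6.1(iii). Assume that $\bar\eta_j\le1-c$.

Let $\mathcal G$ be the event $\{\|\boldsymbol\Gamma-\overline{\boldsymbol\Gamma}\|_F\le\gamma n^{-1/2}\}$. By Lemma 6.1(iii) and (3), $\mathbb P(\mathcal G^c)\le C\gamma$. The prior $\mu_j$ draws $\mathbf V$ conditionally on $\mathcal G$ and sets
$$\beta=\mathbf V\alpha_j,\qquad\boldsymbol\Sigma=\kappa^2(\mathbf I_p+\mathbf V\mathbf S_j\mathbf V^T),\qquad\sigma^2=1-\beta^T\boldsymbol\Sigma\beta.\tag{7}$$
The spectrum of $\boldsymbol\Sigma$ lies in $[\kappa^2,\kappa^2(1+L\|\mathbf S_j\|_{op})]$. Moreover,
$$\boldsymbol\Sigma\beta-\kappa\mathbf Vw=\kappa^2\mathbf V\mathbf S_j(\boldsymbol\Gamma-\overline{\boldsymbol\Gamma})\alpha_j,\tag{8}$$
and this vector has norm at most $C\gamma n^{-1/2}$ on $\mathcal G$. It follows that $|\beta^T\boldsymbol\Sigma\beta-\bar\eta_j|\le C\gamma n^{-1/2}$. Hence $\sigma^2>0$, $\operatorname{Var}(y_1)=1$ and $|\eta-\bar\eta_j|\le n^{-1/2}$.

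Fix $\mathbf V$ in $\mathcal G$, and compare the regression model (7) with the law of $(Y,\kappa\mathbf X)$ in (5). Both consist of $n$ independent centered Gaussian vectors, with the same variance for the response and the same covariance $\boldsymbol\Sigma$ for the covariates. Their cross-covariances differ by (8).

In (5), the joint covariance of one observation is at least $c\mathbf I_{p+1}$. Indeed, the observation is the image of a vector with covariance at least $\mathbf I_{p+1}$ under the map $(y,x)\mapsto(y,\kappa(x+y\mathbf Vw))$, whose inverse is bounded. The Kullback divergence between the two samples is therefore at most $Cn(\gamma n^{-1/2})^2=C\gamma^2$.

By Pinsker's inequality, $\mathbf P_j$ is within total variation distance $C\gamma+\mathbb P(\mathcal G^c)$ of the law of $(Y,\kappa\mathbf X)$ under $\mathbf Q_j$. Lemma 6.2 then gives
$$\|\mathbf P_0-\mathbf P_1\|_{TV}\le C\sqrt\gamma=Cn^{-\varsigma/16}.\tag{9}$$

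**Choice of the parameters.** With the matrices of Lemma 6.3, take
$$w=\kappa^{-1}\overline{\boldsymbol\Gamma}^{-1}h,\qquad\mathbf B_j=\kappa^{-2}\,\overline{\boldsymbol\Gamma}^{-1}(\mathbf A_j-hh^T)\overline{\boldsymbol\Gamma}^{-1}-\overline{\boldsymbol\Gamma}^{-1}.$$
Since $h^T\mathbf A_j^{-1}h=\eta_j$, we have $\mathbf A_j-hh^T\succeq(1-\eta_j)\mathbf A_j$. Thus $\mathbf B_j\succeq0$ if $\kappa$ is a small enough constant. As $\overline{\boldsymbol\Gamma}$ leaves each $E_k$ invariant, $w$ belongs to $E_1$ and (4) holds.

Finally, $\mathbf I_L+\mathbf S_j\overline{\boldsymbol\Gamma}=\kappa^{-2}\overline{\boldsymbol\Gamma}^{-1}\mathbf A_j$, so that $\alpha_j=\mathbf A_j^{-1}h$ and $\bar\eta_j=\eta_j$. In particular $\alpha_0=\mathbf 1_1$ and $\alpha_1=\mathbf 1_L$. Under both priors, $\beta$ is a column of $\mathbf V$ and belongs to $K$. This proves Theorem 2.1, given the three lemmas.

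#### 6.1.2 Construction of the prior (Proof of Lemma 6.1)

**The Gibbs measure.** By the pigeonhole principle, there is a subset $K'\subset K$ with $|K'|\ge|K|/(T+1)$ on which $\|v\|^2$ varies by at most $1/T$. Let $\pi$ be the uniform law on $K'$.

Write $v_1,\dots,v_L$ for the columns of $\mathbf V$. For $0\le k\le r$, let $Q_k\in[-1,1]$ be the average of $\langle v_a,v_b\rangle$ over the pairs $a\ne b$ that lie in a common block of $\mathcal P_k$. For $s=(s_0,\dots,s_r)\in\mathbb R^{r+1}$, and with $s_{r+1}=0$, define the probability measure
$$\nu_s(d\mathbf V)=\exp\Big(\sum_{k=0}^r(s_k-s_{k+1})Q_k-F(s)\Big)\,\pi^{\otimes L}(d\mathbf V),$$
where $F(s)$ is the logarithm of the normalizing constant.

The law of $\mathbf V$ will be $\nu_s$ for a suitable $s$ in the box $\mathcal B=\prod_{k=0}^r[T\gamma^k,2T\gamma^k]$. For $s\in\mathcal B$, set
$$t_k=\frac{2\ell_k(s_k-s_{k+1})}{L(\ell_k-1)}.$$
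This is of order $T\gamma^k$ because $\gamma\le1/4$. It is chosen so that
$$\frac{t_k}2\|\mathbf V\Pi_k\|_F^2=\frac{t_k}{2\ell_k}\|\mathbf V\|_F^2+(s_k-s_{k+1})Q_k.\tag{10}$$
Until $s$ is selected, we work with an arbitrary $s\in\mathcal B$.

**Conditional structure.** The likelihood of $\mathbf Z_i$ is proportional to $\exp(t_i\langle\mathbf Z_i,\mathbf V\rangle-t_i\|\mathbf V\Pi_i\|_F^2/2)$. By (10), it cancels the term $Q_i$ of the prior. The conditional density of $\mathbf V$ given $\mathcal F_k$, with respect to $\pi^{\otimes L}$, is thus proportional to
$$\exp\Big(\sum_{i\le k}t_i\Big[\langle\mathbf Z_i,\mathbf V\rangle-\frac{\|\mathbf V\|_F^2}{2\ell_i}\Big]+\sum_{i>k}(s_i-s_{i+1})Q_i\Big).$$

Call a permutation of $\{1,\dots,L\}$ an automorphism if it preserves all the partitions $\mathcal P_i$. The measure $\nu_s$ is invariant under automorphisms. The last display shows that, conditionally on $\mathcal F_k$:

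- **(P1)** the families $(v_a)_{a\in J}$, $J\in\mathcal P_{k+1}$, are independent;
- **(P2)** the law of $\mathbf V$ is invariant under the automorphisms that map each block of $\mathcal P_k$ to itself.

The automorphisms in (P2) act transitively on each block of $\mathcal P_k$. Hence $\mathbf V_k=\mathbf V_k\Pi_k$ for $0\le k\le r$.

Let $m_{k,a}$ be the $a$-th column of $\mathbf V_k$. Define the *level* of a pair $a\neq b$ as the largest $k$ such that $a$ and $b$ lie in a common block of $\mathcal P_k$. For a pair of level $k$, (P1) and (P2) give
$$\mathbb E[v_av_b^T|\mathcal F_k]=m_{k,a}m_{k,a}^T.\tag{11}$$
By invariance of $\nu_s$, it follows that $\mathbb E\boldsymbol\Gamma_{ab}=q_k:=L^{-1}\mathbb E\|\mathbf V_k\|_F^2$. Since $(\mathbf V_k)$ is a martingale,
$$q_k-q_{k-1}=L^{-1}\mathbb E\|\mathbf V_k-\mathbf V_{k-1}\|_F^2.$$

**Concentration of $Q_0$.** Write $\partial_k$ for the derivative with respect to $s_k$. On all of $\mathbb R^{r+1}$, we have $\partial_0F=\mathbb EQ_0\in[-1,1]$ and $\partial_0^2F=\operatorname{Var}(Q_0)\in[0,1]$. Define
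$$\omega(s)=\sup_{\lambda>0}\frac1\lambda\int_{-\lambda}^{\lambda}\partial_0^2F(s_0+x,s_1,\dots,s_r)\,dx.$$
Then $\operatorname{Var}(Q_0)\le\omega(s)\le2$, and Taylor's formula gives
$$\log\mathbb Ee^{\lambda(Q_0-\mathbb EQ_0)}\le\omega(s)\lambda^2\qquad\text{for all }\lambda\in\mathbb R.\tag{12}$$

Fix $s_1,\dots,s_r$. As a function of $s_0\in\mathbb R$, $\partial_0^2F$ has integral at most $2$. By the Hardy–Littlewood maximal inequality, the set $\{s_0:\omega(s)>x\}$ has Lebesgue measure at most $C/x$. Therefore
$$\frac1T\int_T^{2T}\omega(s)\,ds_0\le\frac1T\int_0^2\min(T,C/x)\,dx\le C\frac{\log T}T.\tag{13}$$

**Centered overlaps.** Fix $0\le k\le r$. For $J\in\mathcal P_{k+1}$, let $\bar v_J=\sum_{a\in J}(v_a-m_{k,a})$. Let $\mathbb E_{J}$ denote the conditional expectation given $\mathcal F_k$ and $(v_a)_{a\in J}$, and define $\mathbb E_{J\cup J'}$ and $\mathbb E_\emptyset$ likewise. For two distinct blocks $J,J'$ of $\mathcal P_{k+1}$, property (P1) yields
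$$\frac{2\langle\bar v_J,\bar v_{J'}\rangle}{L(L-1)}=(\mathbb E_{J\cup J'}-\mathbb E_J-\mathbb E_{J'}+\mathbb E_\emptyset)[Q_0-\mathbb EQ_0].$$
Indeed, the operator on the right annihilates every term of $Q_0$ that does not involve both $J$ and $J'$. By Jensen's inequality, each of the four conditional expectations satisfies (12). Convexity of the exponential then gives
$$\log\mathbb Ee^{\lambda\langle\bar v_J,\bar v_{J'}\rangle}\le C\omega(s)\lambda^2\qquad\text{for all }\lambda\in\mathbb R.\tag{14}$$

**Martingale increments.** Keep the same notation, with $k<r$, and let $\zeta_J=\ell_{k+1}^{-1/2}\bar v_J$. Given $\mathcal F_k$, observing $\mathbf Z_{k+1}$ amounts to observing the independent vectors $\sqrt{t_{k+1}}\,\zeta_J+g_J$, $J\in\mathcal P_{k+1}$, where the $g_J$ are standard Gaussian. Moreover,
$$\|\mathbf V_{k+1}-\mathbf V_k\|_F^2=\sum_{J\in\mathcal P_{k+1}}\big\|\mathbb E[\zeta_J|\mathcal F_{k+1}]\big\|^2.$$
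Let $J'$ be the other block of $\mathcal P_{k+1}$ contained in the same block of $\mathcal P_k$ as $J$. Given $\mathcal F_k$, the vectors $\zeta_J$ and $\zeta_{J'}$ are i.i.d. We apply Lemma A.1 conditionally on $\mathcal F_k$, and then Jensen's inequality and (14):
$$t_{k+1}\,\mathbb E\big\|\mathbb E[\zeta_J|\mathcal F_{k+1}]\big\|^2\le\log\mathbb Ee^{2t_{k+1}\langle\zeta_J,\zeta_{J'}\rangle}\le C\omega(s)t_{k+1}^2.$$
We have proved that
$$\mathbb E\|\mathbf V_k-\mathbf V_{k-1}\|_F^2\le C\omega(s)T\gamma^k,\qquad1\le k\le r.\tag{15}$$

**Selection of $s$.** For $1\le k\le r$, we have $\partial_kF=\mathbb E[Q_k-Q_{k-1}]$ and $\partial_k^2F=\operatorname{Var}(Q_k-Q_{k-1})$. Both $\mathbb EQ_k$ and $\mathbb EQ_{k-1}$ lie in $[q_{k-1},q_r]$. By (15),
$$|\partial_kF(s)|\le q_r-q_{k-1}\le C\omega(s)T\gamma^k\qquad\text{for all }s\in\mathcal B.$$
The average of $\partial_k^2F$ over $s_k\in[T\gamma^k,2T\gamma^k]$ is thus at most $C$ times the sum of the values of $\omega$ at the two endpoints of this segment. We now average over the other coordinates and use (13). This shows that the mean over $\mathcal B$ of
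$$\omega(s)+\sum_{k=1}^r\operatorname{Var}(Q_k-Q_{k-1})$$
is at most $CT^{-1}\log T$. We can therefore fix $s\in\mathcal B$ such that
$$\omega(s)+\max_{0\le k\le r}\operatorname{Var}(Q_k)\le CT^{-1}\log T.\tag{16}$$

Assertion (i) follows from (15) and (16).

For (ii), note that the columns of $\mathbf V$ are independent given $\mathcal F_r$, and that the two columns in a block of $\mathcal P_r$ have the same conditional law. Each entry $O$ thus has the same law as $\langle v_a-m_{r,a},v_b-m_{r,b}\rangle$ for some $a\ne b$. It remains to apply (14) with $k=r$, together with (16).

**Concentration of $\boldsymbol\Gamma$.** The diagonal entries vary by at most $1/T$. For the other entries, we claim that
$$\operatorname{Cov}(\boldsymbol\Gamma_{ab},\boldsymbol\Gamma_{a'b'})\ge0$$
whenever the pairs $\{a,b\}$ and $\{a',b'\}$ have the same level $k$.

Suppose first that the two pairs lie in different blocks of $\mathcal P_k$, and let $i<k$ be the level of $\{a,a'\}$. By (P1) and (P2), the two entries are i.i.d. given $\mathcal F_i$. Their covariance is then the variance of their common conditional mean.

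Otherwise, we may assume that $a,a'$ lie in one block of $\mathcal P_{k+1}$ and $b,b'$ in another. By (P1),
$$\mathbb E[\boldsymbol\Gamma_{ab}\boldsymbol\Gamma_{a'b'}|\mathcal F_k]=\operatorname{tr}\big(\mathbb E[v_{a'}v_a^T|\mathcal F_k]\ \mathbb E[v_bv_{b'}^T|\mathcal F_k]\big).$$
The first matrix is the conditional second moment of $v_a$ if $a=a'$. By (11), it is that of $m_{i,a}$ if $\{a,a'\}$ has level $i>k$. In both cases it dominates $m_{k,a}m_{k,a}^T$, and so does the second matrix. Hence $\mathbb E[\boldsymbol\Gamma_{ab}\boldsymbol\Gamma_{a'b'}]\ge\mathbb E\|m_{k,a}\|^4\ge q_k^2$, which proves the claim.

It follows that $\operatorname{Var}(\boldsymbol\Gamma_{ab})$ is at most the variance of the sum of all entries of level $k$. This sum is a fixed linear combination of $Q_0,\dots,Q_r$. The bound on $\mathbb E\|\boldsymbol\Gamma-\overline{\boldsymbol\Gamma}\|_F^2$ now follows from (16).

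**Spectrum of $\overline{\boldsymbol\Gamma}$.** The diagonal of $\overline{\boldsymbol\Gamma}$ is constant and its other entries depend only on the level. It is thus a linear combination of the $\Pi_k$. Its trace is at most $L$. By conditional independence given $\mathcal F_r$,
$$\overline{\boldsymbol\Gamma}=\mathbb E[\mathbf V_r^T\mathbf V_r]+\mathbb E\|v_1-m_{r,1}\|^2\,\mathbf I_L\succeq\tfrac12\mathbb E\|v_1-v_2\|^2\,\mathbf I_L\succeq\frac{\delta^2}2\,\mathbb P(v_1\ne v_2)\,\mathbf I_L.$$
Finally, $|\sum_k(s_k-s_{k+1})Q_k|\le s_0\le2T$, so that the density of $\nu_s$ is at most $e^{4T}$. By (2), $\mathbb P(v_1=v_2)\le e^{4T}/|K'|\le1/2$. This completes the proof of (iii). ∎

#### 6.1.3 Control of $\|\mathbf Q_0-\mathbf Q_1\|_{TV}$ (Proof of Lemma 6.2)

We show that the data can be simulated, up to a small error, from auxiliary variables whose law does not depend on $j$. All the Gaussian matrices introduced below are independent of one another and of $(Y,\mathbf U,\mathbf V,\mathbf W_0,\dots,\mathbf W_r)$.

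**Auxiliary observations of $\mathbf U$.** For $1\le k\le r$, let $u_k=\gamma^{k-2}$ and let $\mathbf W'_k$ be a standard Gaussian $n\times L$ matrix. Set
$$\mathbf Z'_k=(\mathbf U+u_k^{-1/2}\mathbf W_k')\Pi_k,\qquad\mathbf U_k=\mathbb E[\mathbf U|Y,\mathbf Z'_1,\dots,\mathbf Z'_k],\qquad\mathbf U_0=Yw^T.$$
The formulas for Gaussian conditioning, applied row by row, give three facts.

1. The law of $(Y,\mathbf Z'_1,\dots,\mathbf Z'_r)$, and the linear maps that express each $\mathbf U_k$ in terms of these variables, involve $\mathbf B_j$ only through $\mathbf B_j\Pi_r$. By (4), they do not depend on $j$.
2. The rows of $\mathbf U_k-\mathbf U_0$ lie in $\mathbf B_jE_k$. Hence $\mathbf U_k=\mathbf U_k\Pi_{k+1}$ for $0\le k\le r$.
3. The matrix $\mathbf U-\mathbf U_k$ is independent of $(Y,\mathbf Z_1',\dots,\mathbf Z'_k)$, and its rows are i.i.d. $\mathcal N(0,\mathbf D_k)$ for some $\mathbf D_k\preceq\mathbf B_j$. Each row of $\mathbf U_k-\mathbf U_{k-1}$ has covariance
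$$\mathbf D_{k-1}\Pi_k\big(\Pi_k\mathbf D_{k-1}\Pi_k+u_k^{-1}\mathbf I_L\big)^{-1}\Pi_k\mathbf D_{k-1}\preceq u_k\mathbf D_{k-1}^2.$$

In this proof only, we redefine $\mathbf V_0:=0$. Let $\Delta\mathbf U_0=\mathbf U_0$. For $k\ge1$, let $\Delta\mathbf U_k=\mathbf U_k-\mathbf U_{k-1}$ and $\Delta\mathbf V_k=\mathbf V_k-\mathbf V_{k-1}$. Fact 2 and Lemma 6.1(i) give
$$\Delta\mathbf U_{k-1}=\Delta\mathbf U_{k-1}\Pi_k,\qquad\Delta\mathbf V_k=\Delta\mathbf V_k\Pi_k,\qquad1\le k\le r.\tag{17}$$
Fact 3, Lemma 6.1(i) and (3) give
$$\mathbb E\|\Delta\mathbf U_k\|_F^2\le Cn\gamma^{k-2}\quad(0\le k\le r),\qquad\mathbb E\|\Delta\mathbf V_k\|_F^2\le C\gamma^{k-1}\quad(1\le k\le r).\tag{18}$$
For the first terms we used $\mathbb E\|\mathbf U_0\|_F^2=n\|w\|^2$ and $\|\mathbf V_1\|_F^2\le L$.

Let $\overline{\mathbf U}=\mathbf U-\mathbf U_r$ and $\overline{\mathbf V}=\mathbf V-\mathbf V_r$. Telescoping the products $(\mathbf U-\mathbf U_k)(\mathbf V-\mathbf V_k)^T$, we obtain
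$$\mathbf U\mathbf V^T=\sum_{k=1}^r\Big[\Delta\mathbf U_{k-1}(\mathbf V-\mathbf V_{k-1})^T+(\mathbf U-\mathbf U_{k-1})\Delta\mathbf V_k^T\Big]+\Delta\mathbf U_r\overline{\mathbf V}^T+\overline{\mathbf U}\,\overline{\mathbf V}^T.\tag{19}$$

**A representation of the noise.** Let $\tau^2=1/(2r+1)$. Let $\mathbf N$ and $\mathbf N_k,\mathbf N'_k$, $1\le k\le r$, be standard Gaussian $n\times p$ matrices. If $\|\Delta\mathbf U_{k-1}\|_F^2\le\tau^2t_k$, define
$$\mathbf G_k=t_k^{-1/2}\Delta\mathbf U_{k-1}\mathbf W_k^T+\mathbf R_k,\qquad\mathbf R_k=\big(\tau^2\mathbf I_n-t_k^{-1}\Delta\mathbf U_{k-1}\Delta\mathbf U_{k-1}^T\big)^{1/2}\mathbf N_k.$$
Otherwise, set $\mathbf G_k=\tau\mathbf N_k$. Similarly, if $\|\Delta\mathbf V_k\|_F^2\le\tau^2u_k$, define
$$\mathbf G'_k=u_k^{-1/2}\mathbf W'_k\Delta\mathbf V_k^T+\mathbf R_k',\qquad\mathbf R'_k=\mathbf N'_k\big(\tau^2\mathbf I_p-u_k^{-1}\Delta\mathbf V_k\Delta\mathbf V_k^T\big)^{1/2}.$$
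Otherwise, set $\mathbf G'_k=\tau\mathbf N'_k$.

Reveal the variables in the order
$$(Y,\mathbf U,\mathbf V,\mathbf W_0),\ (\mathbf W_1,\mathbf N_1),\ (\mathbf W'_1,\mathbf N'_1),\ \dots,\ (\mathbf W_r,\mathbf N_r),\ (\mathbf W'_r,\mathbf N'_r),\ \mathbf N.$$
The matrix $\Delta\mathbf U_{k-1}$ is determined before $(\mathbf W_k,\mathbf N_k)$ is revealed, and $\Delta\mathbf V_k$ is determined before $(\mathbf W'_k,\mathbf N'_k)$ is revealed. Conditionally on the past, each of $\mathbf G_k$ and $\mathbf G'_k$ thus has independent $\mathcal N(0,\tau^2)$ entries. Consequently,
$$\mathbf G:=\sum_{k=1}^r(\mathbf G_k+\mathbf G'_k)+\tau\mathbf N$$
is standard Gaussian and independent of $(Y,\mathbf U,\mathbf V)$. We use this matrix as the noise in (5).

Let $\mathcal E$ be the event on which all the $2r$ norm conditions above hold. By Markov's inequality, (18) and (3),
$$\mathbb P(\mathcal E^c)\le C\sum_{k=1}^r\Big[\frac{n\gamma^{k-3}}{T\gamma^k}+\frac{\gamma^{k-1}}{\gamma^{k-2}}\Big]\le C\gamma.\tag{20}$$
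On $\mathcal E$, the identities (17) give
$$\begin{aligned}\Delta\mathbf U_{k-1}(\mathbf V-\mathbf V_{k-1})^T+\mathbf G_k&=\Delta\mathbf U_{k-1}(\mathbf Z_k-\mathbf V_{k-1})^T+\mathbf R_k,\\(\mathbf U-\mathbf U_{k-1})\Delta\mathbf V_k^T+\mathbf G'_k&=(\mathbf Z'_k-\mathbf U_{k-1})\Delta\mathbf V_k^T+\mathbf R'_k.\end{aligned}$$
The right-hand sides and the event $\mathcal E$ are determined by
$$\mathcal T=\big(Y,\ \mathbf Z_0,\ (\mathbf Z_k,\mathbf Z'_k,\mathbf N_k,\mathbf N'_k)_{1\le k\le r}\big).$$
Let $\Phi(\mathcal T)$ be the sum of these right-hand sides over $k$ on $\mathcal E$, and zero outside $\mathcal E$. By (19),
$$\mathbf X=\Phi(\mathcal T)+\Delta\mathbf U_r\overline{\mathbf V}^T+\overline{\mathbf U}\,\overline{\mathbf V}^T+\tau\mathbf N\qquad\text{on }\mathcal E.\tag{21}$$
By Fact 1, neither the law of $\mathcal T$ nor the map $\Phi$ depends on $j$. The law of $(Y,\Phi(\mathcal T)+\tau\mathbf N)$ is therefore the same for $j=0$ and $j=1$. In view of (20), it remains to show that removing the two middle terms of (21) costs at most $C\sqrt\gamma$ in total variation.

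**The first remainder.** Condition on all the variables except $\mathbf N$. Removing $\Delta\mathbf U_r\overline{\mathbf V}^T$ shifts the mean of a Gaussian matrix. By (18) and (3), the cost is at most
$$\tau^{-1}\mathbb E\|\Delta\mathbf U_r\overline{\mathbf V}^T\|_F\le C(n\gamma^{r-2})^{1/2}\le C\gamma.$$

**The second remainder.** Given $\mathcal T$, the matrices $\overline{\mathbf U}$, $\overline{\mathbf V}$ and $\mathbf N$ are independent. The rows of $\overline{\mathbf U}$ are i.i.d. $\mathcal N(0,\mathbf D_r)$, and $\overline{\mathbf V}$ follows its conditional law given $\mathcal F_r$.

Let $\mathcal A=\{\|\overline{\mathbf U}\|_F^2\le n/\gamma\}$, so that $\mathbb P(\mathcal A^c)\le C\gamma$. Let $\mathcal L_{\mathcal T}$ be the density, with respect to the law of $\tau\mathbf N$, of the measure
$$\mathbb P\big(\{\overline{\mathbf U}\,\overline{\mathbf V}^T+\tau\mathbf N\in\cdot\}\cap\mathcal A\,\big|\,\mathcal T\big),$$
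and write $\mathcal L=\mathcal L_{\mathcal T}(\tau\mathbf N)$. Since $\mathbb E\mathcal L=\mathbb P(\mathcal A)$, the cost of removing $\overline{\mathbf U}\,\overline{\mathbf V}^T$ is at most
$$\mathbb P(\mathcal A^c)+\mathbb E|\mathcal L-1|\le\mathbb P(\mathcal A^c)+\big(\mathbb E\mathcal L^2-1+2\mathbb P(\mathcal A^c)\big)^{1/2}.\tag{22}$$

Let $(\overline{\mathbf U}',\overline{\mathbf V}')$ be a conditionally independent copy of $(\overline{\mathbf U},\overline{\mathbf V})$ given $\mathcal T$. We use the second moment formula for Gaussian mixtures, and then integrate over $\overline{\mathbf U}'$:
$$\mathbb E\mathcal L^2\le\mathbb E\Big[\mathbb 1_{\mathcal A}\exp\big(\tau^{-2}\langle\overline{\mathbf U}',\overline{\mathbf U}\,\overline{\mathbf V}^T\overline{\mathbf V}'\rangle\big)\Big]\le\mathbb E\exp\Big(\frac{Cn}\gamma\|\overline{\mathbf V}^T\overline{\mathbf V}'\|_F^2\Big)\le\max_O\mathbb E\exp\Big(\frac{CL^2n}\gamma O^2\Big).$$
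The maximum runs over the entries of $\overline{\mathbf V}^T\overline{\mathbf V}'$, and the last step uses convexity.

Suppose that $\mathbb Ee^{\lambda O}\le e^{b\lambda^2}$ for all $\lambda$. Integrating over $\lambda\sim\mathcal N(0,2a)$ gives $\mathbb Ee^{aO^2}\le(1-4ab)^{-1/2}$ whenever $4ab<1$. By Lemma 6.1(ii) and (3), we can apply this with
$$ab\le\frac{Cn\log T}{\gamma T}\le C\gamma^2.$$
Thus $\mathbb E\mathcal L^2\le1+C\gamma^2$, and (22) is at most $C\sqrt\gamma$. ∎

#### 6.1.4 Construction of the matrices (Proof of Lemma 6.3)

Let $P_1=\Pi_1$, and let $P_k=\Pi_k-\Pi_{k-1}$ for $2\le k\le r+1$. The vectors $P_k\mathbf 1_1$ and $P_k\mathbf 1_L$, $1\le k\le r+1$, are nonzero and pairwise orthogonal. Decompose any $u\in\mathbb R^L$ as
$$u=\sum_{k=1}^{r+1}\big(\xi_kP_k\mathbf 1_1+\zeta_kP_k\mathbf 1_L\big)+u^\perp,$$
where $u^\perp$ is orthogonal to all these vectors. The vector $\mathbf 1_1$ corresponds to $\xi\equiv1$, $\zeta\equiv0$, $u^\perp=0$. The vector $\mathbf 1_L$ corresponds to $\xi\equiv0$, $\zeta\equiv1$, $u^\perp=0$. We also have $h^Tu=\eta_0\xi_1+\eta_1\zeta_1$.

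With $d=(\eta_0-\eta_1)/2$, consider the quadratic forms
$$\begin{aligned}\phi(u)&=(\xi_1+\zeta_1)(\eta_0\xi_1+\eta_1\zeta_1)+2d\sum_{k=1}^r(\xi_k\zeta_{k+1}-\zeta_k\xi_{k+1}),\\\psi(u)&=\|u^\perp\|^2+\sum_{k=1}^r\big[(\xi_{k+1}-\xi_k)^2+(\zeta_{k+1}-\zeta_k)^2\big].\end{aligned}$$
For $\Lambda>0$, define the symmetric matrices $\mathbf A_0$ and $\mathbf A_1$ by
$$\begin{aligned}u^T\mathbf A_0u&=\phi(u)-2d\,\xi_{r+1}\zeta_{r+1}+\Lambda\big[\psi(u)+\zeta_{r+1}^2\big],\\u^T\mathbf A_1u&=\phi(u)+2d\,\xi_{r+1}\zeta_{r+1}+\Lambda\big[\psi(u)+\xi_{r+1}^2\big].\end{aligned}$$

If $u$ lies in the range of $P_k$, then so does $u^\perp$, and $\xi_i=\zeta_i=0$ for $i\ne k$. Hence $P_i\mathbf A_jP_k=0$ when $|i-k|\ge2$. The difference of the two forms involves only $\xi_{r+1}$ and $\zeta_{r+1}$, which vanish on $E_r$. This proves (4).

By polarization,
$$\begin{aligned}\mathbf 1_1^T\mathbf A_0u&=\eta_0\xi_1+\tfrac{\eta_0+\eta_1}2\zeta_1+d(\zeta_{r+1}-\zeta_1)-d\zeta_{r+1}=h^Tu,\\\mathbf 1_L^T\mathbf A_1u&=\tfrac{\eta_0+\eta_1}2\xi_1+\eta_1\zeta_1+d(\xi_1-\xi_{r+1})+d\xi_{r+1}=h^Tu.\end{aligned}$$
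Thus $\mathbf A_0\mathbf 1_1=\mathbf A_1\mathbf 1_L=h$.

Finally, the form multiplied by $\Lambda$ in $\mathbf A_0$ is nonnegative, and its kernel is spanned by $\mathbf 1_1$. The remaining part takes the value $\eta_0>0$ at $\mathbf 1_1$. By compactness of the unit sphere, $\mathbf A_0$ is positive definite for $\Lambda$ large enough. The same argument applies to $\mathbf A_1$, with $\mathbf 1_L$ and $\eta_1$. ∎

### 6.2 Proof of Proposition 2.2

We use the construction (6)–(9) with $\kappa=1$ and another choice of $(w,\mathbf B_0,\mathbf B_1)$.

Let $f_0=L^{-1/2}(1,\dots,1)^T$. For $1\le k\le r+1$, let $f_k$ be a unit vector of $E_k\cap E_{k-1}^\perp$. By Lemma 6.1(iii), all these vectors are eigenvectors of $\overline{\boldsymbol\Gamma}$. With $\varepsilon=(M-1)/(6L)$, set
$$\mathbf S_j=\varepsilon\Big[3\mathbf I_L+\sum_{k=1}^r(f_kf_{k+1}^T+f_{k+1}f_k^T)+jf_{r+1}f_{r+1}^T\Big],\qquad w=\varepsilon_1(f_0+\varepsilon_2f_1),\qquad\mathbf B_j=\mathbf S_j-ww^T.$$
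Then (4) holds and $\varepsilon\mathbf I_L\preceq\mathbf S_j\preceq6\varepsilon\mathbf I_L$. In particular, the matrix $\boldsymbol\Sigma$ of (7) belongs to $\Xi[M]$.

The vector $f_0$ is an eigenvector of $\mathbf I_L+\mathbf S_j\overline{\boldsymbol\Gamma}$ with eigenvalue in $[1,1+3\varepsilon L]$, and the inverse of this matrix is bounded. If the constant $\varepsilon_2$ is small enough, the entries of $\alpha_j$ are therefore nonnegative. We then choose the constant $\varepsilon_1$ so small that these entries sum to at most one, that $\mathbf B_j\succeq0$, and that $\bar\eta_j\le1/2$. It follows that $\beta=\mathbf V\alpha_j$ lies in $\operatorname{conv}(K\cup\{0\})$ and that (9) holds.

It remains to bound $\bar\eta_0-\bar\eta_1$ from below. With $\mathbf A=\overline{\boldsymbol\Gamma}^{-1}+\mathbf S_0$, the Sherman–Morrison formula gives
$$\bar\eta_0-\bar\eta_1=\frac{\varepsilon\,(w^T\mathbf A^{-1}f_{r+1})^2}{1+\varepsilon f_{r+1}^T\mathbf A^{-1}f_{r+1}}.$$
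The denominator is at most $2$. The span of $f_1,\dots,f_{r+1}$ is invariant under $\mathbf A$. In this basis, the restriction of $\mathbf A$ is tridiagonal, with bounded diagonal entries and off-diagonal entries equal to $\varepsilon$. By Cramer's rule,
$$|w^T\mathbf A^{-1}f_{r+1}|\ge\varepsilon_1\varepsilon_2\,\varepsilon^r\|\mathbf A\|_{op}^{-r-1}\ge c.$$
The proposition follows with $\eta_j=\bar\eta_j$. ∎

### 6.3 Proof of Theorem 3.2

**The parametric term.** Take a unit vector $\beta\in K$ and $\boldsymbol\Sigma=\mathbf I_p$, and compare $\sigma^2=1$ with $\sigma^2=1+n^{-1/2}$. The Kullback divergence is at most $1/4$, and the two values of $\eta$ differ by at least $cn^{-1/2}$. Hence
$$R_\eta[n,K,M]\ge cn^{-1/2}.\tag{23}$$
We may therefore assume that $e:=e_{n^{1+\varsigma}}(K)\ge n^{-1/2}$.

**Localization.** Let $\rho_i=2^{1-i}$, and let $I\le C\log n$ be the smallest integer such that $\rho_I<e$. Suppose that, for all $i<I$ and all $b\in K$, every $\rho_i/2$-separated subset of $\{v\in K:\|v-b\|\le\rho_i\}$ has at most $\exp(n^{1+\varsigma/2})$ points. Starting from one ball of radius $\rho_0=2$ and refining $I$ times, we could then cover $K$ by
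$$\exp(In^{1+\varsigma/2})\le2^{n^{1+\varsigma}}$$
balls of radius $\rho_I$ centered in $K$. This contradicts $\rho_I<e$.

There are thus $\rho\in[e,2]$, $b\in K$ and a $1/2$-separated subset $K_0$ of the unit ball such that $b+\rho K_0\subset K$ and $\log|K_0|\ge n^{1+\varsigma/2}$.

**Reduction.** Apply Theorem 2.1 to $K_0$, with $\varsigma/2$ in place of $\varsigma$, $\delta=1/2$, $\eta_0=1/4$ and $\eta_1=3/4$. This defines $M(\varsigma)$. Since the risk increases with $M$, we may assume that $M=M(\varsigma)$. If $K$ is convex, apply Proposition 2.2 instead, and note that $b+\rho\operatorname{conv}(K_0\cup\{0\})\subset K$.

Replace $Y$ by $\mathbf Xb+\rho Y+\epsilon'$, where $\epsilon'\sim\mathcal N(0,\mathbf I_n)$ is independent of the data. This cannot increase the total variation distance between the two mixtures. The new data follow model (1), with regression vector $b+\rho\beta\in K$ and noise variance $1+\rho^2(1-\eta)\in[1,5]$. The values of this variance under the two priors are at distance at least $c\rho^2$. By Le Cam's argument, every estimator of $\sigma^2$ has a maximal mean absolute error of at least $c\rho^2\ge ce^2$.

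Finally, any estimator $\widehat\eta$ with values in $[0,1]$ yields the estimator $\widehat\sigma^2=(1-\widehat\eta)\|Y\|^2/n$, which satisfies
$$\mathbb E|\widehat\sigma^2-\sigma^2|\le(M+9)\big(\mathbb E|\widehat\eta-\eta|+\sqrt{2/n}\big).$$
Hence $e^2\le C(R_\eta[n,K,M]+n^{-1/2})$. Together with (23), this proves the theorem. ∎

### 6.4 Proof of Corollary 3.4

Denote the entropy exponent in the statement by $\chi$.

If $a>\chi$, then for each $\delta>0$ we have $e_m(K_p)\le\delta$ for some $m=o(p^a)$. The first bound of Proposition 3.1 then gives $\chi_\beta\le\chi$, and its second bound gives $\chi_\eta\le\chi_\beta$.

If $0<a<\chi$, set $n=\lceil p^a\rceil$. There exist $\delta,\varsigma\in(0,1)$ such that $H(K_p,\delta)>n^{1+\varsigma}$ for infinitely many $p$. For these $p$ we have $e_{n^{1+\varsigma}}(K_p)\ge\delta$. By Theorem 3.2, $R_\eta[n,K_p,M(\varsigma)]$ does not tend to zero. Hence $\chi_\eta\ge\chi$. ∎

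## A Auxiliary lemma

**Lemma A.1.** *Let $\zeta,\zeta'$ be i.i.d. bounded random vectors in $\mathbb R^p$. Let $t>0$ and $z=\sqrt t\,\zeta+g$, where $g$ is an independent standard Gaussian vector. Then*
$$t\,\mathbb E\big\|\mathbb E[\zeta|z]\big\|^2\le\log\mathbb Ee^{2t\langle\zeta,\zeta'\rangle}.$$

*Proof.* Let $\nu$ be the law of $\zeta$. Set $l_v(z)=\exp(\sqrt t\langle z,v\rangle-t\|v\|^2/2)$ and $l=\int l_v\,\nu(dv)$. Let $\tilde\zeta$ be a conditionally independent copy of $\zeta$ given $z$.

The triple $(\zeta,\tilde\zeta,z)$ has density $l_\zeta(z)l_{\tilde\zeta}(z)/l(z)$ with respect to $\nu\otimes\nu\otimes\mathcal N(0,\mathbf I_p)$. Since $\mathbb E[l_v(g)l_{v'}(g)]=e^{t\langle v,v'\rangle}$, we obtain
$$\mathbb Ee^{2t\langle\zeta,\zeta'\rangle}=\mathbb E\big[l(z)e^{t\langle\zeta,\tilde\zeta\rangle}\big]\ge\exp\big(\mathbb E\log l(z)+t\,\mathbb E\langle\zeta,\tilde\zeta\rangle\big)$$
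by Jensen's inequality. The term $\mathbb E\log l(z)$ is a Kullback divergence and is therefore nonnegative. Moreover, $\mathbb E\langle\zeta,\tilde\zeta\rangle=\mathbb E\|\mathbb E[\zeta|z]\|^2$. ∎
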